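# Topological and Algebraic Conditions for $\lambda^*=1/2$ in Chernoff Information between Gaussian Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernoff information depends on a parameter $\lambda^*$, and it reduces to the Bhattacharyya distance when $\lambda^*=1/2$. In this paper, we determine all pairs of Gaussian trees with shared edge weights for which the topology forces $\lambda^*=1/2$. They are obtained from a tree and its image under a node involution by four operations: the known adding and division operations, and a twisted version of each. For these pairs, the generalized eigenvalues are closed under taking reciprocals, and a linear involution exchanges the two distributions. For every other pair, $\lambda^*\neq1/2$ for almost all weights. The two cases can be told apart in linear time.

## I. Introduction

Gaussian trees describe many dependent variables with few parameters, and the effect of their topology on error exponents has been studied in both learning [1] and classification [2]–[4]. When we test one Gaussian tree against another, the exponent of the average error probability is their Chernoff information [5], [6]. It is the maximum of a concave function of $\lambda\in[0,1]$. The maximizer $\lambda^*$ is a root of a polynomial determined by the generalized eigenvalues of the two covariance matrices [3], [7]. A common substitute is the value at $\lambda=1/2$, namely the Bhattacharyya distance [8].

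Li, Wei, Wang and Yuan found that this substitute is sometimes exact for topological reasons. It is exact for two trees connected by one grafting operation [2], and by several independent grafting operations [3, Proposition 6]. For dependent operations, Table I of [3] gives values of $\lambda^*$ between $0.507$ and $0.526$. Paper [4] lists the configurations of two successive operations. It also shows that $\lambda^*=1/2$ whenever an involutory matrix, such as a node exchange, maps one covariance matrix to the other, and notes that this condition is not necessary. Nielsen [7] treats general centered Gaussian distributions and obtains $\lambda^*$ in closed form in special cases, including dimension at most four.

We ask the converse question. *Which pairs of topologies have $\lambda^*=1/2$ whatever the edge weights are?* We allow the weighted edges to be rearranged arbitrarily, so grafting chains of any length and any dependence are included. We know of no earlier characterization.

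The equality $\lambda^*=1/2$ is only one equation on the generalized eigenvalues. Our main result is that, once it holds on a set of weights of positive measure, the whole spectrum must be symmetric and the trees must have an explicit form. Thus the involutory condition of [4] becomes necessary at the level of topologies. The classification also contains pairs that come neither from independent grafting nor from a node exchange, and it gives their Chernoff information in closed form.

Section II sets up the model, and Section III states the characterization. Section IV derives local constraints from $\lambda^*=1/2$. Section V assembles them and gives examples, and Section VI concludes. The proofs are in the appendices.

## II. System Model

Let $V$ be a set of $N$ nodes and $E$ a set of $N-1$ *labels*. A *tree pair* assigns to every label $e$ two edges $e^1,e^2$, called its *copies*, so that $T_k=\{e^k:e\in E\}$ is a tree on $V$ for $k=1,2$. Edges are two-element sets, and $V(e)=e^1\cup e^2$ is the set of nodes of $e$.

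Both copies of $e$ carry the same weight $w_e\in(-1,1)$. A grafting operation moves one end of an edge and keeps its weight, so any two trees in a grafting chain form a tree pair.

Tree $T_k$ defines a density $\varphi_k$ with law $N(\mathbf 0,\Sigma_k)$. The diagonal entries of $\Sigma_k$ are $1$, and its $(u,v)$ entry is the product of the weights on the path from $u$ to $v$. We write $\delta_u$ for the unit vector at node $u$, and

$$Q(w,\{u,v\})=\frac{w^2(\delta_u\delta_u^T+\delta_v\delta_v^T)-w(\delta_u\delta_v^T+\delta_v\delta_u^T)}{1-w^2}.$$

**Proposition 1** ([2, Proposition 1]). *For $k=1,2$, we have $|\Sigma_k|=\prod_e(1-w_e^2)$ and $\Sigma_k^{-1}=I+\sum_eQ(w_e,e^k)$.*

Put $\bar\lambda=1-\lambda$ and $K_\lambda=\lambda\Sigma_1^{-1}+\bar\lambda\Sigma_2^{-1}$. The generalized eigenvalues $\nu_1,\dots,\nu_N$ are the eigenvalues of $\Sigma_1\Sigma_2^{-1}$, and their product is $1$. Define

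$$C(\lambda)=-\ln\int\varphi_1^\lambda\varphi_2^{\bar\lambda}=\frac12\ln\big(|K_\lambda||\Sigma_1|\big)=\frac12\sum_i\ln(\lambda+\bar\lambda\nu_i).\tag{1}$$

Chernoff information is $CI(\Sigma_1\|\Sigma_2)=\max_{\lambda\in[0,1]}C(\lambda)$, and the Bhattacharyya distance is $C(1/2)$. The maximizer $\lambda^*$ is unique unless $\Sigma_1=\Sigma_2$, in which case we set $\lambda^*=1/2$. Hence $\lambda^*=1/2$ is equivalent to $C'(1/2)=0$.

Proposition 1 also gives the Kullback–Leibler divergence

$$D(\Sigma_1\|\Sigma_2)=\sum_e\frac{w_e\,(w_e-\Sigma_1[e^2])}{1-w_e^2},\tag{2}$$

where $\Sigma_1[e^2]$ is the entry of $\Sigma_1$ indexed by the two nodes of $e^2$.

**Definition 1.** A tree pair is *balanced* if $\lambda^*=1/2$ for all weights in $(-1,1)^E$.

A label is *common* if $e^1=e^2$, and *moved* otherwise. There are two types of moved labels.

- A *jump* has disjoint copies.
- A *hinge* has copies $\{i,p\}$ and $\{i,q\}$. We call $i$ its *pivot* and $p,q$ its *arms*. Arms are always compared as unordered pairs.

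## III. Balanced Pairs, Generalized Eigenvalues and Topology

### A. Mirror pairs and twisted operations

Two operations are known to preserve Chernoff information [2], [3]. The *adding operation* attaches a new leaf by a common edge. The *division operation* splits a common edge into two common edges at a new node.

A *mirror pair* is a tree pair together with a permutation $\sigma$ of its nodes such that $\sigma^2=\mathrm{id}$ and $e^2=\sigma(e^1)$ for every label. The case $\sigma=\mathrm{id}$ is allowed. For distinct nodes $p,q$ of a mirror pair with $\sigma\{p,q\}=\{p,q\}$, we define two more operations.

- *Twisted adding* creates a new node $i$ and a new label with copies $\{i,p\}$ and $\{i,q\}$.
- *Twisted division* applies when $\{p,q\}$ is a common edge. It replaces this edge by the path $p,v_1,\dots,v_r,q$ in $T_1$ and by the path $q,v_1,\dots,v_r,p$ in $T_2$. Here $r\ge1$, the nodes $v_j$ are new, and the $j$-th edges of the two paths share a label.

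**Definition 2.** A tree pair is *mirror-generated* if it can be built in three stages:

1. Take a mirror pair.
2. Apply any number of twisted operations, each at a $\sigma$-invariant pair of nodes of that mirror pair.
3. Apply any number of adding and division operations.

### B. Characterization of balanced pairs

**Proposition 2.** *For a tree pair, the following are equivalent.*

1. *$\lambda^*=1/2$ on a set of weights of positive Lebesgue measure.*
2. *The pair is balanced.*
3. *For all weights, the multiset of generalized eigenvalues is invariant under $\nu\mapsto1/\nu$.*
4. *For all weights, there is a matrix $J$ with $J^2=I$ and $\Sigma_2=J\Sigma_1J^T$.*
5. *The pair is mirror-generated.*

Appendix A deduces this from Propositions 3 and 7 below. The main step is from 2 to 5.

The map $J$ exchanges the two hypotheses and changes the sign of the log-likelihood ratio. So for a balanced pair with $\Sigma_1\ne\Sigma_2$, the maximum likelihood test has equal conditional error probabilities, and is minimax, at every sample size. For every other pair, Chernoff information strictly exceeds the Bhattacharyya distance outside the zero set of a nonzero polynomial in the weights.

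Independent grafting is a special case. Among the three simplified types in [3, Appendix E], the first and third are twisted adding operations, and each operation of the second type contributes a transposition to $\sigma$.

### C. Chernoff information of balanced pairs

Consider a mirror-generated pair. Give every divided edge the product of the weights that replace it, and let $\Sigma_k^\circ$ and $K_\lambda^\circ$ be the matrices of the underlying mirror pair.

For the $\ell$-th twisted operation, applied at $\{p,q\}$, put $\mathbf d_\ell=\sqrt{\kappa_\ell}\,(\delta_p-\delta_q)$. For twisted adding with weight $w$, we take $\kappa_\ell=w^2/(1-w^2)$. For twisted division, we take

$$\kappa_\ell=\frac1{1-abc}\left(\frac{a(a-bc)}{1-a^2}+\frac{c(c-ab)}{1-c^2}\right).\tag{3}$$

Here $a$ and $c$ are the first and last weights on the path, and $b$ is the product of the others ($b=1$ if $r=1$).

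**Proposition 3.** *A mirror-generated pair satisfies*

$$C(\lambda)=\frac12\ln\Big(\Big|K_\lambda^\circ+\lambda\bar\lambda\sum_\ell\mathbf d_\ell\mathbf d_\ell^T\Big|\,|\Sigma_1^\circ|\Big)=C(1-\lambda).\tag{4}$$

The proof is in Appendix B. When $\sigma=\mathrm{id}$, let $\Gamma$ be the matrix with entries $\mathbf d_\ell^T\Sigma_1^\circ\mathbf d_{\ell'}$. Then $C(\lambda)=\frac12\ln|I+\lambda\bar\lambda\Gamma|$, so

$$CI(\Sigma_1\|\Sigma_2)=\tfrac12\ln\big|I+\tfrac14\Gamma\big|.$$

Comparison with (1) shows that each positive eigenvalue $\gamma$ of $\Gamma$ gives two generalized eigenvalues, the roots of $\nu+1/\nu=2+\gamma$. All the others equal $1$.

## IV. Local Constraints in Balanced Pairs

### A. Tests from extreme weights

We obtain necessary conditions by sending some weights to $\pm1$, keeping one weight small, and setting the rest to $0$.

For $S\subset E$, let $H[S]$ be the multigraph on $V$ formed by both copies of the labels in $S$. We say that $S$ *links* a pair of nodes if they lie in the same component of $H[S]$. A label is *odd* on a path if the path uses exactly one of its copies.

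For a component $X$ of $H[S]$, put

$$m_k(X)=|X|-|\{f\in S:f^k\subset X\}|.$$

This is at least $1$, because $T_k$ has no cycle. For $e\notin S$, an end of $e^k$ that lies in $X$ has *profile* $(m_k(X),m_{3-k}(X))$. If the two ends have profiles $(s,t)$ and $(s',t')$, define

$$\theta(e^k)=\frac{t}{(s+t)^2}\Big(1-\frac1{s'+t'}\Big)+\frac{t'}{(s'+t')^2}\Big(1-\frac1{s+t}\Big).$$

Table I lists the values that we need.

**Table I.** Values of $\theta$.

| Profiles | $\theta$ | Profiles | $\theta$ |
|---|---|---|---|
| $(1,1),(1,1)$ | $1/4$ | $(2,2),(1,1)$ | $1/4$ |
| $(1,2),(1,1)$ | $5/18$ | $(2,2),(2,2)$ | $3/16$ |
| $(2,1),(1,1)$ | $2/9$ | $(3,1),(1,1)$ | $7/32$ |
| $(2,1),(1,2)$ | $2/9$ | $(3,1),(1,3)$ | $3/16$ |

**Proposition 4.** *Consider a balanced pair, a set $S\subset E$ and a label $e\notin S$.*

1. *Contracting a common edge in both trees gives a balanced pair.*
2. *$S$ links $e^1$ if and only if it links $e^2$.*
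3. *If $H[S]$ is a forest and $S$ links both copies, the two linking paths have the same odd labels.*
4. *If $S$ links neither copy, and the copies do not join the same two components, then $\theta(e^1)=\theta(e^2)$.*

Appendix C contains the proof. The rest of the argument is combinatorial and uses only these four facts.

### B. Relative position of moved labels

Any two labels of a mirror pair satisfy

$$|e^1\cap f^1|=|e^2\cap f^2|,\qquad|e^1\cap f^2|=|e^2\cap f^1|.\tag{5}$$

Our aim is to recover these relations from balance.

**Proposition 5.** *In a balanced pair:*

1. *Two hinges with at least two nodes in common have the same arms.*
2. *If $e$ is a jump and $f$ is moved, then (5) holds. If $f$ is a hinge, its pivot is not in $V(e)$.*

This is proved in Appendix D. The two entries $2/9$ in Table I leave an exceptional configuration, which we exclude by using the connectedness of the trees.

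Hinges created by twisted operations need not satisfy (5), so we must recognize them. A *block* is a component of the forest of common edges on $V$, possibly a single node. The two ends of a copy of a moved label lie in different blocks, since the trees have no cycles. A node is *active* if it belongs to a moved label.

**Definition 3.** A hinge $e$ is *loose* if every moved label with a node in the block of its pivot is a hinge with the same arms as $e$. All other moved labels, including all jumps, are *tight*.

**Proposition 6.** *Let $e$ be a tight label of a balanced pair.*

1. *If $e$ is a hinge, every hinge containing an arm of $e$ has the same arms as $e$.*
2. *If a block meets the symmetric difference $e^1\triangle e^2$, all its active nodes lie in $e^1\triangle e^2$.*

See Appendix E for the proof.

## V. Reduction to a Mirror Pair

**Proposition 7.** *Every balanced pair is mirror-generated.*

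The proof in Appendix F is constructive. We undo all adding and division operations, and then undo the twisted operations given by the loose hinges. If no moved label remains, we take $\sigma=\mathrm{id}$. Otherwise there is at most one $\sigma$ with $\sigma(e^1)=e^2$ for all remaining labels. The pair is balanced exactly when this $\sigma$ exists, is an involution, and preserves the pair of arms of every loose hinge. Each step takes $O(N)$ time.

We give three examples. In the first two, both trees are the chain $0,1,2,3,4$, and $T_1$ carries the labels $a,b,c,d$ in this order.

*Example 1.* Let $T_2$ carry $b,a,d,c$. No label is common, and no node permutation maps one labelled tree to the other. The pair is nevertheless balanced, because it arises from the common chain $0,2,4$ by two twisted divisions.

*Example 2.* Let $T_2$ carry $c,d,a,b$. By (2), $D(\Sigma_1\|\Sigma_2)=D(\Sigma_2\|\Sigma_1)$ for all weights. However, the jumps $b$ and $c$ meet in $T_1$ and not in $T_2$, so the pair is not balanced. Symmetry of the Kullback–Leibler divergence is therefore strictly weaker than balance.

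*Example 3.* Let $T_1$ have edges $\{p,q\},\{p,r\},\{p,i\},\{p,l\},\{i,j\},\{i,k\}$. Consider three grafting operations: move $i$ from $p$ to $q$, move $k$ from $i$ to $j$, and move $l$ from $p$ to $r$. Any two of them give a mirror-generated pair, but all three together violate Proposition 6(1). So balance cannot be decided by inspecting two operations at a time.

## VI. Conclusion

We have characterized the pairs of Gaussian trees with shared weights whose Chernoff information equals their Bhattacharyya distance for all weights. This statistical property is equivalent to an algebraic one, reciprocal generalized eigenvalues, and to a topological one, generation from a mirror pair by four operations. For all remaining topologies, the equality holds only on a set of weights of measure zero.

## Appendix A: Proof of Proposition 2

The derivative $C'(1/2)$ is a rational function of the weights with no pole in $(-1,1)^E$. It vanishes either identically or on a null set, so 1 and 2 are equivalent. Proposition 7 shows that 2 implies 5.

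Assume 5. By (1), (4) and $\prod_i\nu_i=1$,

$$\prod_i(\lambda+\bar\lambda\nu_i)=\prod_i(\bar\lambda+\lambda\nu_i)=\prod_i(\lambda+\bar\lambda/\nu_i).$$

Dividing by $\bar\lambda^N$ and comparing roots in $\lambda/\bar\lambda$ gives 3.

Assume 3. Choose coordinates in which $\Sigma_2=I$ and $\Sigma_1=\mathrm{Diag}(\nu_i)$, as in [3, Proposition 2]. Match the non-unit eigenvalues in pairs $(\nu,1/\nu)$. Let $J$ send the two corresponding coordinates $(x,y)$ to $(\sqrt\nu\,y,\;x/\sqrt\nu)$, and let it fix the coordinates with unit eigenvalue. This gives 4.

Finally, under 4 the map $J$ exchanges the two distributions. Hence $C(\lambda)=C(1-\lambda)$, and 2 follows. This last implication is [4, Proposition 6]. ∎

## Appendix B: Proof of Proposition 3

The variable created by an adding or division operation has the same conditional law, given the other variables, under both hypotheses. This observation is from [2]. Integrating the variable out leaves $C(\lambda)$ unchanged, so we may ignore the third stage of Definition 2.

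Let $\mathbf x^\circ$ be the variables of the mirror pair. Under $T_k$ they have law $N(\mathbf 0,\Sigma_k^\circ)$, with density $\varphi_k^\circ$. Given $\mathbf x^\circ$, the groups of variables created by different twisted operations are independent.

A group created at $\{p,q\}$ has conditional law $N(\boldsymbol\alpha x_p+\boldsymbol\beta x_q,\Omega)$ under $T_1$ and $N(\boldsymbol\alpha x_q+\boldsymbol\beta x_p,\Omega)$ under $T_2$, with the same $\boldsymbol\alpha,\boldsymbol\beta,\Omega$. Call these densities $\psi_1,\psi_2$. Completing the square gives

$$\int\psi_1^\lambda\psi_2^{\bar\lambda}=\exp\Big(-\tfrac12\lambda\bar\lambda\,\kappa\,(x_p-x_q)^2\Big),\qquad\kappa=(\boldsymbol\alpha-\boldsymbol\beta)^T\Omega^{-1}(\boldsymbol\alpha-\boldsymbol\beta)\ge0.$$

For twisted adding, $\alpha=w$, $\beta=0$ and $\Omega=1-w^2$, which gives the stated $\kappa$.

For twisted division, consider the tree pair formed by the two paths alone. By the chain rule, its Kullback–Leibler divergence is $\frac12\kappa\,\mathbb E(x_p-x_q)^2=\kappa(1-abc)$. Comparing with (2) gives (3).

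Therefore

$$e^{-C(\lambda)}=\int(\varphi_1^\circ)^\lambda(\varphi_2^\circ)^{\bar\lambda}\exp\Big(-\tfrac12\lambda\bar\lambda\sum_\ell(\mathbf d_\ell^T\mathbf x^\circ)^2\Big)\,d\mathbf x^\circ,$$

which is the first equality in (4). The permutation $\sigma$ exchanges $K^\circ_\lambda$ and $K^\circ_{1-\lambda}$, and sends each $\mathbf d_\ell$ to $\pm\mathbf d_\ell$. This proves the second equality. ∎

## Appendix C: Proof of Proposition 4

### A. Weights tending to one

With $\tau=w/(1-w^2)$, we have

$$Q(w,\{u,v\})=\tau(\delta_u-\delta_v)(\delta_u-\delta_v)^T-\frac w{1+w}(\delta_u\delta_u^T+\delta_v\delta_v^T).\tag{6}$$

Give all labels of a set $S$ the weight $w$, and keep the other weights fixed. Then $K_\lambda=M+\tau L$, where $M$ is analytic at $w=1$ and $L$ is the Laplacian of $H[S]$ with edge weights $\lambda$ and $\bar\lambda$. For $0<\lambda<1$, the kernel of $L$ consists of the vectors that are constant on components, so it does not depend on $\lambda$.

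Use the index $0$ for this kernel and $1$ for its orthogonal complement. Suppose that $M_{00}$ is invertible at $(\lambda,w)=(1/2,1)$. Since $1/\tau$ is analytic and vanishes at $w=1$, the block formulas show that $\tau^{-\operatorname{rank}L}|K_\lambda|$ and $K_\lambda^{-1}$ extend analytically in $(\lambda,w)$ to a neighborhood of $(1/2,1)$. At $w=1$ their values are

$$|M_{00}||L_{11}|\qquad\text{and}\qquad\mathrm{Diag}(M_{00}^{-1},0).\tag{7}$$

In particular, the limit $w\to1$ commutes with differentiation in $\lambda$.

For part 1, let $S$ consist of one common label with edge $\{u,v\}$. Then $L$ does not depend on $\lambda$. On the subspace $x_u=x_v$, the identity matrix contributes $2x_u^2$ at these nodes, and the last term of (6) contributes $-x_u^2$ at $w=1$. So the quadratic form $M_{00}$ is the form $K_\lambda$ of the contracted pair, which is positive definite. By (7), the identity $C'(1/2)=0$ passes to that pair.

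### B. One small weight

Let $e^1=\{u,v\}$ and $e^2=\{u',v'\}$. Give $e$ the weight $x$, and give the labels outside $S\cup\{e\}$ the weight $0$. Let $R=K_\lambda^{-1}$ at $x=0$. Using $\ln|I+Y|=\operatorname{tr}Y-\frac12\operatorname{tr}Y^2+\cdots$, we obtain

$$\ln|K_\lambda|=-\ln|R|-2xA(\lambda)+x^2\big(2-B(\lambda)\big)+O(x^3),$$

where

$$\begin{aligned}A={}&\lambda R_{uv}+\bar\lambda R_{u'v'},\\ B={}&(1-\lambda R_{uu})(1-\lambda R_{vv})+(1-\bar\lambda R_{u'u'})(1-\bar\lambda R_{v'v'})\\&+\lambda^2R_{uv}^2+\bar\lambda^2R_{u'v'}^2+2\lambda\bar\lambda(R_{uu'}R_{vv'}+R_{uv'}R_{vu'}).\end{aligned}$$

Balance gives $A'(1/2)=B'(1/2)=0$ for all weights on $S$.

Now let these weights tend to $1$ together. By (6), the limit of $M$ is diagonal, and its entries on a component $X$ sum to

$$m_X=\lambda m_1(X)+\bar\lambda m_2(X)>0.$$

By (7), $R_{yz}$ tends to $1/m_X$ if $y$ and $z$ lie in the same component $X$, and to $0$ otherwise. Moreover,

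$$\frac d{d\lambda}\frac\lambda{m_X}=\frac{m_2(X)}{m_X^2}>0,\qquad\frac d{d\lambda}\frac{\bar\lambda}{m_X}=-\frac{m_1(X)}{m_X^2}<0.\tag{8}$$

If exactly one copy of $e$ were linked, (8) would give $A'(1/2)\ne0$. This proves part 2.

For part 3, let $w_f=\varepsilon_fw$ for $f\in S$, with arbitrary signs $\varepsilon_f$. Since $H[S]$ is a forest, this conjugates $R$ by a diagonal sign matrix. Each of the two terms of $A$ is multiplied by the product of the signs along its linking path. By (8), the two products must agree. This holds for every choice of signs, so the paths have the same odd labels.

For part 4, only the first two terms of $B$ survive in the limit. By (8), their derivatives at $1/2$ are $-4\theta(e^1)$ and $4\theta(e^2)$. ∎

## Appendix D: Proof of Proposition 5

In this and the next two appendices, a set that links exactly one copy of a label outside it is a contradiction, by Proposition 4(2).

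### A. Two hinges

Suppose that hinges $e$ and $f$ share exactly two nodes. If one of them were the pivot of $e$, then $\{f\}$ would link exactly one copy of $e$. So the shared nodes are the arms of $e$ and, by symmetry, the arms of $f$.

Suppose that $e\neq f$ share three nodes. In $H[\{f\}]$, the paths between these nodes have odd label sets $\{f\}$, $\{f\}$ and $\emptyset$. By Proposition 4(3), the copies of $e$ are the two edges of $f$, so the arms again agree.

### B. A jump and a moved label

Let $e$ be a jump and let $f\ne e$ be moved. We claim that one of the following holds.

- (i) $f^1=e^2$ and $f^2=e^1$.
- (ii) $V(f)\cap V(e)=\emptyset$.
- (iii) For $k=1,2$, the copy $f^k$ has one node in $e^k$ and none in $e^{3-k}$.
- (iv) For $k=1,2$, the copy $f^k$ has exactly one node in $e^{3-k}$.

Take $S=\{e\}$. If $S$ links a copy of $f$, it links both. Since $f^k\ne e^k$, this gives (i).

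Suppose next that both copies of $f$ join the same two distinct components. If $f$ were a hinge, its arms would form a copy of $e$, and $\{f\}$ would link only that copy. So $f$ is a jump, and all four intersections in (5) have size one. This is an instance of (iv).

In the remaining case, Proposition 4(4) applies. By Table I, $\theta(f^k)$ is $1/4$ if $f^k$ misses $V(e)$, is $5/18$ if it meets only $e^k$, and is $2/9$ if it meets $e^{3-k}$. The claim follows.

We record one consequence, valid for every jump $e$ and moved label $f\neq e$:

> **(R)** If $f^k$ meets $e^k$ and misses $e^{3-k}$, then $f^{3-k}$ misses $e^k$.

Part 2 of the proposition is immediate in cases (i)–(iii). In case (iv), put $n_k=|e^k\cap f^k|$. If $n_1=n_2=1$, both copies join the same two components, and this was treated above. If $n_1=n_2=0$, then (5) holds, and a pivot in $V(e)$ is impossible because it would lie in some $e^k\cap f^k$.

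We call $(e,f)$ *exceptional* if (iv) holds and $n_1\ne n_2$. After exchanging the trees if necessary, this means

$$e^1=\{a,b\},\quad e^2=\{c,d\},\quad f^1=\{d,z\},\quad f^2=\{b,d\}\text{ or }\{b,c\},$$

where $U=\{a,b,c,d,z\}$ has five nodes. The label $f$ is a hinge in the first case and a jump in the second. In both cases, the edges of $H[\{e,f\}]$ form a tree on $U$.

### C. Excluding the exceptional configuration

Suppose that some balanced pair has an exceptional $(e,f)$. Among all such examples, choose one in which $f$ is a hinge, if there is one.

We first arrange that a third moved label $h$ contains $c$. Suppose there is none. Since $T_1$ is connected, a moved edge of $T_1$ leaves the block of $c$. It does not contain $c$, because $c\notin e^1\cup f^1$. So this block has an active node other than $c$. Let $y$ be a nearest one, and let $P$ be the set of labels on the common path from $c$ to $y$. The interior nodes of this path are inactive.

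- We have $y\notin\{b,d\}$, since $T_2$ has no cycle.
- If $y=a$, then $P\cup\{e\}$ links $f^2$ but not $f^1$.
- If $y=z$, then $P\cup\{f\}$ links $e^2$ but not $e^1$.

Thus $y\notin U$. Contracting $P$ preserves balance and the exceptional configuration, and it produces the required $h$. From now on, write $h^k=\{c,y\}$ for a copy of $h$ containing $c$.

*Case 1: $y\notin U$.* By (i)–(iv), the copy $h^{3-k}$ meets $e^1$. It is not linked by $\{e,f\}$, so its other end $y'$ lies outside $U$. If $y'=y$, then $\{e,h\}$ links $f^2$ but not $f^1$.

Otherwise, $H[\{e,h\}]$ has the components $\{a,b,y'\}$ and $\{c,d,y\}$, and $z$ is isolated. For $k=1$, Table I gives $\theta(f^1)=1/4$ and $\theta(f^2)=3/16$. For $k=2$, it gives $\theta(f^1)=7/32$ and $\theta(f^2)=3/16$. Both contradict Proposition 4(4).

In the other two cases $y\in U$, so $V(h)\subset U$ by Proposition 4(2).

*Case 2: $y\in U$ and $z\notin V(h)$.* The set $\{e,h\}$ does not link $f^1$, so it does not link $f^2$. Hence no copy of $h$ joins $e^1$ to $e^2$, and therefore $h^1=e^2$ and $h^2=e^1$. Now $f^1$ meets $h^1$ and misses $h^2$, while $f^2$ meets $h^1$. This contradicts (R) for the jump $h$.

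*Case 3: $y\in U$ and $z\in V(h)$.* Put $(u,u')=(b,a)$ if $f$ is a hinge, and $(u,u')=(a,b)$ if $f$ is a jump. The ten node pairs of $U$ have the following odd labels in $H[\{e,f\}]$.

| Odd labels | Node pairs |
|---|---|
| none | $zu$ |
| $e$ | $zu',\ uu',\ cd$ |
| $f$ | $zd,\ ud,\ u'c$ |
| $e,f$ | $zc,\ uc,\ u'd$ |

By Proposition 4(3), the two copies of $h$ lie in one row. Together they contain $z$ and $c$, so they are

$$\{zu',cd\},\quad\{zd,u'c\},\quad\{zc,uc\}\quad\text{or}\quad\{zc,u'd\}.$$

In the first option, $\{e\}$ links exactly one copy of $h$. In the second, $h^2=zd$ because $f^1=zd$, and then $h^1=u'c$ contradicts (R) for the jump $e$.

In the last two options, (R) for the jump $e$ forces $h^1=zc$. Then $\{f,h\}$ links $e^2$, hence also $e^1$, and so $a\in V(h)$.

- If $f$ is a hinge, this gives $h^2=ad$, and $h$ is a jump. The copy $f^2=bd$ meets $h^2$ and misses $h^1$, while $f^1=dz$ meets $h^2$. This contradicts (R).
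- If $f$ is a jump, it gives $h^2=ac$. Then $(e,h)$ is exceptional and $h$ is a hinge, contrary to our choice of example.

So no balanced pair has an exceptional configuration. ∎

## Appendix E: Proof of Proposition 6

A *witness* for a hinge $e$ is a moved label that has a node in the block of the pivot of $e$, and is not a hinge with the same arms as $e$. A hinge is tight exactly when it has a witness.

### A. Arms of a tight hinge

Let $e$ have pivot $i$, arms $p,q$ and a witness $f$. Suppose that a hinge $h$ contains $p$ and has arms other than $\{p,q\}$.

Contract a shortest common path from $i$ to $V(f)\cup V(h)$. The path avoids $p$ and $q$, and it contains only one node of $V(f)\cup V(h)$. So $e,f,h$ keep their types, and neither $f$ nor $h$ becomes a hinge with arms $\{p,q\}$.

In the contracted pair, Proposition 5(1) gives $V(h)\cap V(e)=\{p\}$. Hence $i\in V(f)$. By Proposition 5(2), $f$ is a hinge, and then $V(f)\cap V(e)=\{i\}$ by Proposition 5(1).

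Thus $q$ is isolated in $H[\{f,h\}]$, so $\{f,h\}$ links neither copy of $e$. It follows that $V(f)$ and $V(h)$ are distinct components, each with $m_1=m_2=2$. The copy $\{i,p\}$ has $\theta=3/16$, and the copy $\{i,q\}$ has $\theta=1/4$. This contradicts Proposition 4(4).

### B. Blocks at a tight label

By (5), a jump $g$ and a moved label $h$ satisfy

$$|g^1\cap h^1|+|g^1\cap h^2|=|g^2\cap h^1|+|g^2\cap h^2|.\tag{9}$$

Suppose that part 2 fails. Choose $v\in e^1\triangle e^2$ and an active node $y\notin e^1\triangle e^2$ in the same block, at minimum distance. Then $y\notin V(e)$, because a pivot is never in the block of one of its arms.

Let $P$ be the set of labels on the common path from $v$ to $y$. By minimality, its interior nodes are inactive. So contracting $P$ identifies $v$ with $y$, and identifies no other active nodes. Let $h$ be any moved label containing $y$.

*Case 1: $e$ is a jump.* If $h$ is a hinge with arms $\{v,y\}$, its pivot lies outside $V(e)$, and (9) already fails for $g=e$. Otherwise $h$ remains moved after contracting $P$. The contraction increases one side of (9) and leaves the other unchanged. This is impossible, since (9) holds both before and after.

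*Case 2: $e$ is a hinge with pivot $i$ and arms $p=v$ and $q$.* Suppose first that $h$ is a jump, and apply (9) to the jump $h$ and the moved label $e$.

- If $p\notin V(h)$, contracting $P$ preserves both types and increases only one side of (9), which is impossible.
- If $p\in h^k$, then $y\in h^{3-k}$. Since $i\notin V(h)$, equation (9) forces $h^{3-k}=\{y,q\}$. Then $P\cup\{e\}$ links $h^{3-k}$ but not $h^k$.

So every moved label containing $y$ is a hinge. Such a hinge contains neither $p$ nor $q$. Otherwise, by part 1, it would have arms $\{p,q\}$, and its pivot $y$ would lie in the block of its arm $p$.

After contracting $P$, each of these hinges therefore contains $p$ and not $q$. A witness for $e$ is either one of them or is unchanged, and in both cases it remains a witness. So $e$ is still tight, and $h$ contradicts part 1 in the contracted pair. ∎

## Appendix F: Proof of Proposition 7

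If no label is moved, the pair is a mirror pair with $\sigma=\mathrm{id}$. Assume that some label is moved.

### A. Undoing the operations

All edges at an inactive node are common. While there is an inactive node of degree one or two, contract an edge at it. This undoes an adding or division operation, and it preserves balance by Proposition 4(1).

So we may assume that every inactive node has degree at least three. A block with one active node is then a single node, and a block with two active nodes is a single edge.

Let $Z$ be the block of the pivot of a loose hinge with arms $p,q$. Every moved label meeting $Z$ is a loose hinge with these arms and with pivot in $Z$. Each tree has at most one edge from $Z$ to $p$ and at most one from $Z$ to $q$. Hence there are only two possibilities.

- There is one such hinge. Then $Z$ is a single node, attached as in twisted adding.
- There are two such hinges, attached to $p,q$ in $T_1$ and to $q,p$ in $T_2$. Then $Z$ is a node or an edge, attached as in twisted division.

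Delete every such block, and in the second case insert the common edge $\{p,q\}$. In both cases, call $\{p,q\}$ a *marked pair*. The deleted blocks contain no node of a tight label or of a marked pair.

The result is a tree pair on a node set $V^\circ$, which we call the *core*. Its moved labels are the tight labels. It remains to show that the core is a mirror pair whose involution preserves every marked pair. If there is no tight label, $\sigma=\mathrm{id}$ works, so assume that there is one. Below, Propositions 4–6 are always applied to the balanced pair before the deletion.

### B. Incidence relations in the core

Let $e$ be tight, and let $X$ be a marked pair or a common edge of the core. We claim that

$$|X\cap e^1|=|X\cap e^2|.\tag{10}$$

First let $X$ be marked. If $e$ is a jump, (10) follows from (9), because the pivot of the corresponding loose hinge lies outside $V(e)$. If $e$ is a hinge, Proposition 6(1) shows that $X$ contains both arms of $e$ or neither, which gives (10).

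Otherwise $X$ is an edge of a block. If $X$ misses $e^1\triangle e^2$, then (10) is clear. If not, Proposition 6(2) puts all active nodes of the block in $e^1\triangle e^2$, and each copy of $e$ has at most one node in the block. Since the block contains an edge, it has exactly two active nodes and equals $X$. Both sides of (10) are then $1$.

Next, any two tight labels satisfy (5). If one is a jump, this is Proposition 5(2). If both are hinges, Proposition 6(1) leaves two possibilities. They may have the same arms, and then the transposition of the arms exchanges the copies of both. Or they may meet at most in a shared pivot. In either case (5) holds.

Together with (10), this shows that (5) holds for all labels $e,f$ of the core, and that (10) holds for all labels $e$ of the core.

### C. Construction of the involution

The first relation in (5) says that the two trees of the core have the same line graph. We use the tree case of Whitney's line graph theorem [9], whose proof is short.

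The core has at least two edges. In such a tree, the maximal families of pairwise intersecting edges are the stars of the non-leaf nodes. Match these stars in the two trees, and then match the leaves through their labels. This gives a permutation $\sigma$ of $V^\circ$ with $\sigma(e^1)=e^2$ for every label. It is unique, because a permutation preserving each edge of such a tree is the identity.

We also need the following fact.

> **(F)** Suppose that $X\ne Y$ are node pairs with $|X\cap e^1|=|Y\cap e^1|$ for every label of the core. Then $V^\circ$ is the disjoint union of $X$ and $Y$, and every $e^1$ joins $X$ to $Y$.

Indeed, the function $\mathbf 1_X-\mathbf 1_Y$ takes opposite values at the ends of each edge. It is not identically zero and the tree is connected, so it vanishes nowhere.

*The permutation $\sigma$ is an involution.* Fix a label $f$, and put $X=f^2=\sigma(f^1)$ and $Y=\sigma^{-1}(f^1)$. By (5),

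$$|X\cap e^1|=|f^1\cap e^2|=|Y\cap e^1|\quad\text{for every }e.$$

If $X=Y$ for every $f$, then $\sigma^2$ preserves each edge, so $\sigma^2=\mathrm{id}$.

Otherwise, (F) shows that the core has four nodes and that some $f^1$ meets $f^2$ in one node. So $f$ is a tight hinge, with arms $p,q$ say. The core has no jump, since a jump would contain the pivot of $f$. Every hinge of the core contains $p$ or $q$, so it has arms $\{p,q\}$ by Proposition 6(1). By (10), every common edge contains both of $p,q$ or neither. Hence the transposition of $p$ and $q$ maps every $e^1$ to $e^2$. By uniqueness it equals $\sigma$, so again $\sigma^2=\mathrm{id}$.

*Every marked pair is preserved.* Let $X=\{r,s\}$ be marked. By (10),

$$|\sigma X\cap e^1|=|X\cap e^2|=|X\cap e^1|\quad\text{for every }e.$$

Suppose that $\sigma X\ne X$. By (F), the first tree of the core consists of three of the four edges

$$\{r,\sigma r\},\quad\{s,\sigma s\},\quad\{r,\sigma s\},\quad\{s,\sigma r\}.$$

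It contains one of the first two, say $\{r,\sigma r\}$, which is then a common edge of the core. It also contains one of the last two, so some tight label $e$ has the copies $\{r,\sigma s\}$ and $\{s,\sigma r\}$.

In the pair before the deletion, let $S$ consist of a loose hinge with arms $X$, together with the label of the edge $\{r,\sigma r\}$ or the labels of the path that this edge replaced. Then $S$ links $\{s,\sigma r\}$, while $\sigma s$ is isolated in $H[S]$. This contradicts Proposition 4(2).

Thus the core is a mirror pair and all marked pairs are $\sigma$-invariant. Restoring the deleted blocks by twisted operations, and then the contracted edges by adding and division operations, shows that the original pair is mirror-generated. ∎
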